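\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\Prob}{\mathcal M_1^+(\cY)}
\newcommand{\Cont}{\mathcal C(\cY)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Geometric Softmax without Transport Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mensch, Blondel and Peyr\'e showed that the conjugate of the Sinkhorn
negentropy and its gradient, the geometric softmax, are obtained by minimizing
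a quadratic form over probability measures. We give a short proof that starts
from the definition of regularized optimal transport. It mixes two couplings
and applies the convexity of relative entropy. It uses no transport duality,
Sinkhorn potentials, optimal couplings or Lagrange multipliers, and it holds on
any compact metric space. The existence of symmetric Sinkhorn potentials and
the convexity of the negentropy, on which the original construction was built,
follow from the result, as does the calibration of the geometric logistic loss.
\end{abstract}

\section{Introduction}

The log-sum-exp is the conjugate of the Shannon negentropy, and the softmax is
its gradient. To make these operators sensitive to a cost between classes,
\citet{mbp} replace the Shannon negentropy by the Sinkhorn negentropy $\Omega$
of \citet{feydy}. Evaluating $\Omega$ already requires solving a transport
problem, so its conjugate is a priori a max-min problem. The main theorem of
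\citet[Proposition~2]{mbp} reduces it to one quadratic minimization. Their
loss, link function and algorithms all rest on this reduction.

The difficult half of the theorem asserts that every probability measure has a
sufficiently cheap coupling with itself. The original proof gets this from
strong duality for regularized transport. We observe that it is enough to use
the explicit coupling that would be optimal \emph{without} the marginal
constraints. Giving it a small weight $t$ forces a change of order $t$ in the
marginals of the remaining mass, and this change costs only $O(t^2)$ in
entropy. Taking a supremum over the measure finishes the proof.

\paragraph{Organization and contributions.}
\begin{itemize}
\item We recall the setting and the ingredients of the existing proof
(\S\ref{sec:background}).
\item We state the theorem and describe its new proof (\S\ref{sec:main}). The
complete argument is in \S\ref{app:main} and uses no other result of this
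paper.
\item We deduce the geometric and statistical results of \citet{mbp}, together
with the facts on $\Omega$ that they import (\S\ref{sec:properties}).
\end{itemize}

\paragraph{Notation.}
Throughout, $\cY$ is a nonempty compact metric space and
$C\colon\cY\times\cY\to\RR$ is a continuous symmetric cost. The space $\Cont$
of continuous functions carries the uniform norm. The set $\Prob$ of
probability measures carries the weak$^\star$ topology, for which it is compact
and metrizable. We write $\ip{\xi}{f}=\int f\,\mathrm d\xi$, and $f\xi$ for the
measure with density $f$ with respect to $\xi$. A kernel $K$ acts on measures
on $\cY$ by $K\xi(y)=\int K(x,y)\,\mathrm d\xi(x)$. The set $\cU(\alpha)$
consists of the probability measures on $\cY\times\cY$ whose two marginals
equal $\alpha$. For probability measures,
$\KL(\pi|\sigma)=\int\log\frac{\mathrm d\pi}{\mathrm d\sigma}\,\mathrm d\pi$,
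with value $+\infty$ unless $\pi\ll\sigma$. Since $s\mapsto s\log s$ is convex,
$\KL(\pi|\sigma)$ is nonnegative and convex in $\pi$.

\section{Background}\label{sec:background}

We define the objects that appear in the theorem, then review earlier work.

\subsection{Sinkhorn negentropy and kernel energy}

For $\alpha\in\Prob$ and $f\in\Cont$, the Sinkhorn negentropy
$\Omega(\alpha)=-\frac12\mathrm{OT}_{C,2}(\alpha,\alpha)$ and its conjugate are
\begin{equation}\label{eq:def}
\Omega(\alpha)\triangleq-\inf_{\pi\in\cU(\alpha)}
\Big[\tfrac12\ip{\pi}{C}+\KL(\pi|\alpha\otimes\alpha)\Big],
\qquad
\Omega^\star(f)\triangleq\sup_{\alpha\in\Prob}
\big[\ip{\alpha}{f}-\Omega(\alpha)\big].
\end{equation}
Both are finite, because $\KL\ge0$ and $\alpha\otimes\alpha\in\cU(\alpha)$ give
$|\Omega|\le\frac12\|C\|_\infty$. For a finite signed measure $\xi$, let
\[
K_f(x,y)\triangleq\exp\Big(-\frac{f(x)+f(y)+C(x,y)}{2}\Big),
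\qquad
\Phi(\xi,f)\triangleq\ip{\xi\otimes\xi}{K_f}.
\]
The energy $\Phi$ is positive and jointly continuous on $\Prob\times\Cont$. In
particular, $\Phi(\cdot,f)$ attains its minimum on $\Prob$.

To make this minimizer unique, \citet[\S A.2]{mbp} take the kernel $e^{-C/2}$
to be positive definite:
\begin{equation}\label{eq:P}
\ip{\xi\otimes\xi}{e^{-C/2}}>0
\quad\text{for every finite signed measure }\xi\ne0. \tag{P}
\end{equation}
The positive universal kernels of \citet{feydy} satisfy \eqref{eq:P}. Some
assumption is needed for a gradient to exist, since $C=0$ gives
$\Omega^\star(f)=\max f$. We assume \eqref{eq:P} only where we say so.

\subsection{The dual approach}

The proof of \citet{mbp} starts from the symmetric Kantorovich dual of
\eqref{eq:def}, which comes from the Fenchel--Rockafellar theorem. It applies a
change of variable of \citet{feydytrouve} \citep[see also][Proposition~3]{feydy},
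conjugates a relative entropy, and undoes the change of variable. The gradient
is then identified with a Danskin theorem in Banach spaces and a separate
lemma, proved with infinite-dimensional KKT conditions. The algebra can be
compressed, but the upper bound on $\Omega^\star$ then still depends on the
absence of a duality gap. Our proof removes this dependence. We know of no
other proof in this generality.

\subsection{Finite alphabets}

The formula has an ancestor in coding theory. Let $\cY$ be finite, $f=0$, and
$C$ a multiple of the Bhattacharyya distance of a channel. Then $-\Omega$ and
$-\log\Phi$ are the quantities entering the expurgated exponents of
Csisz\'ar--K\"orner--Marton and of Gallager, respectively. These exponents
agree once the input distribution is optimized. We take this history from
\citet[\S III]{scarlett}, who compare the exponents by Lagrange duality and
refer to \citet[Exercise~10.18]{ck} for their equality. Our contribution is the
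proof below, and we claim no novelty for the formula.

\section{A primal construction of the geometric softmax}\label{sec:main}

The following statement contains Proposition~2 of \citet{mbp}.

\begin{proposition}[Geometric log-sum-exp and softmax]\label{prop:main}
Let $f\in\Cont$.
\begin{enumerate}
\item[(i)] We have
\[
\Omega^\star(f)=-\log\min_{\alpha\in\Prob}\Phi(\alpha,f),
\]
and the maximizers of $\ip{\cdot}{f}-\Omega$ on $\Prob$ are exactly the
minimizers of $\Phi(\cdot,f)$.
\item[(ii)] If there is only one minimizer $\psi(f)$, then $\Omega^\star$ is
differentiable at $f$, with
\[
\nabla\Omega^\star(f)=\psi(f)=\argmin_{\alpha\in\Prob}\Phi(\alpha,f).
\]
That is, $\big(\Omega^\star(f+s_nh_n)-\Omega^\star(f)\big)/s_n\to
\ip{\psi(f)}{h}$ whenever $0\ne s_n\to0$ and $h_n\to h$ in $\Cont$.
Under \eqref{eq:P}, the minimizer is unique for every $f$, and
$\psi\colon\Cont\to\Prob$ is continuous.
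\end{enumerate}
\end{proposition}

The proof is in \S\ref{app:main}.

\paragraph{The mixing step.}
Write $F=\ip{\cdot}{f}-\Omega$, so that $\Omega^\star(f)=\sup F$. Dropping the
marginal constraints in \eqref{eq:def} gives $F(\alpha)\ge-\log\Phi(\alpha,f)$.
The relaxed problem is solved by the Gibbs measure $\sigma$ proportional to
$K_f\cdot(\alpha\otimes\alpha)$. Mixing $\sigma$ with a self-coupling of a
nearby measure $\alpha'$ restores the marginals and yields
\[
(1+t)F(\alpha)\le F(\alpha')-t\log\Phi(\alpha,f)+O(t^2),
\]
uniformly in $\alpha$. After taking suprema, the unknown term $F(\alpha')$
cancels against the left side. The step is modeled on one round of a random
greedy matching, as in the nibble of \citet{rodl}: match a small fraction of
the mass freely and leave the rest for later. Here the supremum makes further
rounds unnecessary.

\paragraph{The sense of the gradient.}
Part~(ii) gives a Hadamard derivative. This is also a G\^ateaux derivative,
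and a Fr\'echet derivative when $\cY$ is finite. In a comment following their
proposition, \citet{mbp} call it a Fr\'echet derivative for general $\cY$. That
comment is too strong, even for the Gaussian kernel. Take $\cY=[0,1]$,
$C(x,y)=(x-y)^2$ and $f(y)=-y^2$. Then $K_f(x,y)=e^{xy}$, so
$\psi(f)=\delta_0$ and $\Omega^\star(f)=0$. For $0<s\le1$, let
$h_s(y)=2\min(y,s)^2$. Testing with $\delta_s$ gives
\[
\Omega^\star(f+h_s)-\Omega^\star(f)-\ip{\delta_0}{h_s}
\ge f(s)+h_s(s)=s^2=\tfrac12\|h_s\|_\infty,
\]
and the left side is not $o(\|h_s\|_\infty)$ as $s\to0$.

\section{Geometric and statistical consequences}\label{sec:properties}

In this section we assume \eqref{eq:P}. We recover Lemma~1 and
Propositions~3--5 of \citet{mbp} from Proposition~\ref{prop:main}, still
without importing any result on optimal transport. The proofs are in
\S\ref{app:geometry} and \S\ref{app:calibration}.

\subsection{From the link function to potentials}

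A function $p\in\Cont$ is a \emph{symmetric Sinkhorn potential} of
$\alpha\in\Prob$ if $K_p\alpha=1$ on all of $\cY$. The \emph{extrapolation} of
$f\in\Cont$ is
\[
f^E\triangleq f+2\log\frac{K_f\beta}{\Phi(\beta,f)},
\qquad\text{where }\beta=\psi(f).
\]
These agree with the definitions of \citet{mbp}, whose soft $C$-transform
satisfies $T(-f,\alpha)=-f-2\log K_f\alpha$.

\begin{lemma}[Extrapolation produces potentials]\label{lem:extra}
(i) If $p$ is a potential of $\alpha$, then $\psi(p)=\alpha$ and
$\Omega^\star(p)=0$.
(ii) For every $f\in\Cont$, we have $f^E\ge f$, with equality on
$\supp\psi(f)$, and $f^E-\Omega^\star(f)$ is a potential of $\psi(f)$.
\end{lemma}

The existence, continuity and convexity assertions of the next statement are
established in \citet{feydy} by duality.

\begin{proposition}[Inverting the link]\label{prop:inverse}
Every $\alpha\in\Prob$ has exactly one potential $p_\alpha$, and
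$\alpha\mapsto p_\alpha$ is continuous. The function $\Omega$ is continuous and
strictly convex. It has gradient $\nabla\Omega(\alpha)=p_\alpha$, in the sense
that $\Omega(\alpha+t\xi)=\Omega(\alpha)+t\ip{\xi}{p_\alpha}+o(t)$ whenever
$\alpha+t\xi\in\Prob$ for small $t>0$. For all $\alpha$ and $f$,
\[
\psi(\nabla\Omega(\alpha))=\alpha,\qquad
\Omega^\star(\nabla\Omega(\alpha))=0,\qquad
\nabla\Omega(\psi(f))=f^E-\Omega^\star(f).
\]
\end{proposition}

\subsection{Calibration for the Hausdorff divergence}

The g-logistic loss is the Fenchel--Young loss \citep{blondel} of $\Omega$, and
the asymmetric Hausdorff divergence is its Bregman divergence:
\[
\ell_\Omega(\alpha,f)\triangleq\Omega^\star(f)+\Omega(\alpha)-\ip{\alpha}{f},
\qquad
D_\Omega(\alpha,\beta)\triangleq
\Omega(\alpha)-\Omega(\beta)-\ip{\alpha-\beta}{\nabla\Omega(\beta)}.
\]
Let $(x,\alpha)$ be a random element of $\cX\times\Prob$, where $\cX$ is a
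measurable input space. Measurable predictors $\beta\colon\cX\to\Prob$ and
$g\colon\cX\to\Cont$ have risks
$\cE(\beta)\triangleq\EE[D_\Omega(\alpha,\beta(x))]$ and
$\cR(g)\triangleq\EE[\ell_\Omega(\alpha,g(x))]$.

\begin{proposition}[Upper bound and Fisher consistency]\label{prop:calibration}
For all $\alpha\in\Prob$ and $f\in\Cont$,
\begin{equation}\label{eq:hausdorff}
D_\Omega(\alpha,\psi(f))=\ell_\Omega(\alpha,f^E)
=\ell_\Omega(\alpha,f)-\ip{\alpha}{f^E-f}\le\ell_\Omega(\alpha,f),
\end{equation}
with equality if $\supp\alpha\subseteq\supp\psi(f)$. The risk $\cE$ has a
minimizer. For any minimizer $\beta^\star$, the predictor
$g^\star=\nabla\Omega\circ\beta^\star$ minimizes $\cR$, and for all $g$,
\[
\cE(\beta^\star)=\cR(g^\star),\qquad
\cE(\psi\circ g)-\cE(\beta^\star)\le\cR(g)-\cR(g^\star).
\]
\end{proposition}

\section{Conclusion}

The formula for the geometric log-sum-exp follows from one application of the
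convexity of relative entropy to an explicit mixture. Symmetry of the cost
makes the two marginals of the Gibbs measure equal. Positive definiteness
enters the theorem only to make the minimizer unique. The theorem can therefore
be proved first, and the theory of symmetric Sinkhorn potentials derived from
it.

\appendix

\section{Proofs}

\subsection{Mixing two couplings---Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}[Proof of (i)]
Write $K=K_f$, $\Phi=\Phi(\cdot,f)$, $F=\ip{\cdot}{f}-\Omega$ and
$S=\sup F=\Omega^\star(f)\in\RR$. Fix $\alpha\in\Prob$. By \eqref{eq:def},
\[
F(\alpha)=\inf_{\pi\in\cU(\alpha)}H_\alpha(\pi),
\qquad\text{where}\quad
H_\alpha(\pi)\triangleq\KL(\pi|\alpha\otimes\alpha)-\ip{\pi}{\log K}.
\]
Let $\sigma$ be the probability measure with density $K/\Phi(\alpha)$ with
respect to $\alpha\otimes\alpha$. For every probability measure $\pi$ on
$\cY\times\cY$, we have $H_\alpha(\pi)=\KL(\pi|\sigma)-\log\Phi(\alpha)$. Hence
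\begin{equation}\label{eq:lower}
F(\alpha)\ge H_\alpha(\sigma)=-\log\Phi(\alpha).
\end{equation}

Since $K$ is symmetric, both marginals of $\sigma$ equal $r\alpha$, where
$r=K\alpha/\Phi(\alpha)$. We have $\ip{\alpha}{r}=1$ and
$0<r\le B\triangleq\max K/\min K$. For $0<t<1/B$, put
\[
w=1+t(1-r),\qquad\alpha'=w\alpha.
\]
Then $t\le w\le1+t$ and $\ip{\alpha}{w}=1$, so $\alpha'$ is a probability
measure equivalent to $\alpha$. Let $\pi'\in\cU(\alpha')$. Changing the
reference measure, and using $\log w\le w-1$, we get
\[
H_\alpha(\pi')=H_{\alpha'}(\pi')+2\ip{\alpha}{w\log w},
\qquad
\ip{\alpha}{w\log w}\le\ip{\alpha}{w(w-1)}=\ip{\alpha}{(w-1)^2}\le B^2t^2.
\]
Since $w+tr=1+t$, the mixture $(\pi'+t\sigma)/(1+t)$ belongs to $\cU(\alpha)$.
Convexity of $H_\alpha$ therefore gives
$(1+t)F(\alpha)\le H_\alpha(\pi')+tH_\alpha(\sigma)$. Taking the infimum over
$\pi'$ and using $F(\alpha')\le S$, we obtain
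\begin{equation}\label{eq:upper}
(1+t)F(\alpha)\le S-t\log\Phi(\alpha)+2B^2t^2.
\end{equation}

The constant $B$ does not depend on $\alpha$. Take the supremum over $\alpha$
in \eqref{eq:upper}, subtract $S$, divide by $t$ and let $t\to0$. This gives
$S\le-\log\min\Phi$. By \eqref{eq:lower}, equality holds and every minimizer of
$\Phi$ maximizes $F$. Conversely, if $F(\alpha)=S$, then \eqref{eq:upper} gives
$S\le-\log\Phi(\alpha)$ in the same way, so $\alpha$ minimizes $\Phi$.
\end{proof}

\begin{proof}[Proof of (ii)]
We write out the usual envelope argument \citep[cf.][]{danskin}. Let
$f_n\to f$, and let $\beta_n$ minimize $\Phi(\cdot,f_n)$. By joint continuity,
every cluster point of $(\beta_n)$ minimizes $\Phi(\cdot,f)$. By compactness
and uniqueness, $\beta_n\to\psi(f)$. By (i), the measures $\psi(f)$ and
$\beta_n$ attain the suprema defining $\Omega^\star(f)$ and
$\Omega^\star(f_n)$. Testing each in the other's problem gives
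\[
\ip{\psi(f)}{f_n-f}\le\Omega^\star(f_n)-\Omega^\star(f)\le\ip{\beta_n}{f_n-f}.
\]
Take $f_n=f+s_nh_n$ and divide by $s_n$. Both outer terms tend to
$\ip{\psi(f)}{h}$.

Finally, \eqref{eq:P} applied to $e^{-f/2}\xi$ shows that the quadratic form
$\Phi(\cdot,f)$ is positive definite, hence strictly convex. Its minimizer on
$\Prob$ is then unique for every $f$, and the convergence $\beta_n\to\psi(f)$
shows that $\psi$ is continuous.
\end{proof}

\subsection{Potentials---Proofs of Lemma~\ref{lem:extra} and
Proposition~\ref{prop:inverse}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
(i) If $K_p\alpha=1$, expanding the square gives
$\Phi(\gamma,p)=1+\Phi(\gamma-\alpha,p)$ for all $\gamma\in\Prob$. By
\eqref{eq:P}, the minimum is $1$ and is attained at $\gamma=\alpha$. Apply
Proposition~\ref{prop:main}.

(ii) Let $\beta=\psi(f)$ and $m=\Phi(\beta,f)=e^{-\Omega^\star(f)}$. We first
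derive the classical equilibrium condition, which is also Lemma~2 of
\citet{mbp}. The derivative of $s\mapsto\Phi(\beta+s(\delta_y-\beta),f)$ at $0$
is $2(K_f\beta(y)-m)$, and it is nonnegative by minimality. Thus
$K_f\beta\ge m$. This continuous function has $\beta$-average $m$, so it equals
$m$ on $\supp\beta$. Hence $f^E\ge f$, with equality on $\supp\beta$. For
$p=f^E-\Omega^\star(f)$, we have
\[
K_p(x,y)=\frac{m\,K_f(x,y)}{K_f\beta(x)\,K_f\beta(y)}
=\frac{K_f(x,y)}{K_f\beta(y)}
\qquad\text{for }x\in\supp\beta,\ y\in\cY.
\]
Integrating in $x$ against $\beta$ gives $K_p\beta=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
The first two steps adapt the standard compactness argument for $C$-transforms
\citep[Chapter~1]{santambrogio}.

\emph{Compactness.} The set $G=\{(\alpha,p):K_p\alpha=1\}$ is closed in
$\Prob\times\Cont$. For $(\alpha,p)\in G$, we have
$e^{p(y)/2}=\int e^{-(p(x)+C(x,y))/2}\,\mathrm d\alpha(x)$, and therefore
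\[
|p(y)-p(y')|\le\max_x|C(x,y)-C(x,y')|.
\]
Moreover, $\Phi(\alpha,p)=1$ forces $\min p\le\frac12\|C\|_\infty$ and
$\max p\ge-\frac12\|C\|_\infty$. Potentials are thus equicontinuous and
uniformly bounded. By the Arzel\`a--Ascoli theorem, $G$ is compact, and so is
its projection $\cF$, the set of all potentials.

\emph{Existence.} Fix $\alpha$ and let $J(f)=\Omega^\star(f)-\ip{\alpha}{f}$.
By Lemma~\ref{lem:extra}, $J=-\ip{\alpha}{\cdot}$ on $\cF$. By the same lemma,
for every $f\in\Cont$ the function $f^E-\Omega^\star(f)$ lies in $\cF$ and
\[
J\big(f^E-\Omega^\star(f)\big)=J(f)-\ip{\alpha}{f^E-f}\le J(f).
\]
A minimizer $p$ of $J$ on the compact set $\cF$ therefore minimizes $J$ on
$\Cont$. Its gradient vanishes there, so $\psi(p)=\alpha$ by
Proposition~\ref{prop:main}. Now $p$ is a potential of some measure, and by
Lemma~\ref{lem:extra}(i) that measure is $\psi(p)=\alpha$.

\emph{Uniqueness.} Let $p$ and $q$ be potentials of $\alpha$. Put
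$u=e^{(p-q)/2}$ and $\xi=(u-1)\alpha$. Then $K_p\xi=1/u-1$, so
$\Phi(\xi,p)=-\ip{\alpha}{(u-1)^2/u}\le0$. By \eqref{eq:P}, $\xi=0$. Hence
$1/u-1=K_p\xi=0$ on $\cY$, that is, $p=q$. The map $\alpha\mapsto p_\alpha$ has
the compact graph $G$, so it is continuous.

\emph{Properties of $\Omega$.} Lemma~\ref{lem:extra}(i) and
Proposition~\ref{prop:main}(i) give
\begin{equation}\label{eq:support}
\Omega(\beta)\ge\ip{\beta}{p_\alpha},
\qquad\text{with equality if and only if }\beta=\alpha.
\end{equation}
So $\Omega$ is strictly convex, and $\Omega(\alpha)=\ip{\alpha}{p_\alpha}$ is
continuous. Using \eqref{eq:support} twice, we obtain
\[
\ip{\beta-\alpha}{p_\alpha}\le\Omega(\beta)-\Omega(\alpha)
\le\ip{\beta-\alpha}{p_\beta}.
\]
With $\beta=\alpha+t\xi$, continuity of the potentials gives
$\nabla\Omega(\alpha)=p_\alpha$. The three identities in the statement now
follow from Lemma~\ref{lem:extra}.
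\end{proof}

\subsection{Calibration---Proof of Proposition~\ref{prop:calibration}}
\label{app:calibration}

\begin{proof}
Since $\Omega(\beta)=\ip{\beta}{p_\beta}$ and $\Omega^\star(p_\beta)=0$, we have
\begin{equation}\label{eq:D}
D_\Omega(\alpha,\beta)=\Omega(\alpha)-\ip{\alpha}{p_\beta}
=\ell_\Omega(\alpha,p_\beta).
\end{equation}
This function is continuous and bounded, and it is nonnegative by
\eqref{eq:support}. Take $\beta=\psi(f)$, so that
$p_\beta=f^E-\Omega^\star(f)$. Adding a constant to the second argument of
$\ell_\Omega$ does not change its value, so \eqref{eq:D} gives the two
equalities in \eqref{eq:hausdorff}. Lemma~\ref{lem:extra}(ii) gives the
inequality and its equality case.

As usual for Bregman divergences \citep{banerjee}, the conditional mean
$\bar\alpha(x)=\EE[\alpha\,|\,x]$ minimizes $\cE$. Indeed, \eqref{eq:D} and
conditioning on $x$ give, for every predictor $\beta$,
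\[
\cE(\beta)-\cE(\bar\alpha)
=\EE\big[\ip{\bar\alpha(x)}{p_{\bar\alpha(x)}-p_{\beta(x)}}\big]
=\EE\big[D_\Omega(\bar\alpha(x),\beta(x))\big]\ge0.
\]
The maps $\psi$ and $\nabla\Omega$ are continuous, so composing with them
preserves measurability. For any minimizer $\beta^\star$ of $\cE$ and any $g$,
\eqref{eq:D} and \eqref{eq:hausdorff} yield
\[
\cR(g^\star)=\cE(\beta^\star)\le\cE(\psi\circ g)\le\cR(g),
\]
which proves the remaining claims.
\end{proof}

\end{document}
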